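\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb,cite}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\def\rbb{\mathbb{R}}
\def\cbb{\mathbb{C}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cI{\mathcal{I}}
\def\cN{\mathcal{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf The Delays Tolerated by a Lossless Distributed Coherent Quantum Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies propagation delays in the distributed quantum observer of Petersen and Huntington, in which a parametric amplifier in a beamsplitter loop drives a chain of optical cavities. Their lossless model is retained, and the two arms of the beamsplitter loop are taken to have equal length. It is shown that with three or more observer elements, the time averaged estimation error grows exponentially for an open dense set of delays. The behavior for typical delays is decided by an explicit index. If the index exceeds one, almost all delays give exponential growth. If it is less than one, then among delays of comparable size $h\to0$, consensus fails for a fraction of exact order $h^2$ with three or more elements, and does not fail with two. In the former case, the tolerated small delays form a nowhere dense set of nearly full measure. It is also shown that if the beamsplitter loop is reciprocal, and either is short or has a beamsplitter angle of at least $90^\circ$, then consensus holds for all delays along the chain.
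\end{abstract}

\section{Introduction}
In this paper we ask which propagation delays can be tolerated by the distributed quantum observer of Petersen and Huntington \cite{PH17}. A coherent quantum observer is a quantum system whose variables track those of a quantum plant; e.g., see \cite{MJ12,P14}. The paper \cite{P15} introduced a chain of $N$ such observers whose outputs all agree with the plant output in a time averaged sense. In the implementation proposed in \cite{PH17}, the plant and the first observer element are the two modes of a non-degenerate parametric amplifier (NDPA) placed in a beamsplitter loop, as in \cite{PH15,PH16}. The other elements are passive cavities joined by optical fields.

The analysis in \cite{PH17} treats these interconnections as instantaneous. However, each of them is a closed optical loop. Once it has a length, it carries infinitely many undamped modes on both sides of the carrier frequency, and the NDPA can pump pairs of these modes. Hence, it is not clear that even very short delays can be neglected.

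Closed loops of this kind are studied in \cite{GGP17}, which includes the effect of a delay on a passive linear loop. The papers \cite{TM16,THM18} use the trapped modes of delayed linear quantum networks to factorize their transfer functions. In classical control, it is well known that small delays can destroy stability; e.g., see \cite{DLP86,LT96}. Diophantine conditions arise for a critical neutral equation in \cite{JL14}, and fractal-like stability boundaries for a filtered feedback law are found in \cite{MBA26}. These results do not determine the delays for which the observer of \cite{PH17} achieves consensus.

We keep the lossless component models of \cite{PH17} and assume that the two arms of the beamsplitter loop have equal length. We first suppose that this loop is reciprocal, so that the transit times between plant and observer are the same in both directions. If the loop is short or its beamsplitter angle is at least $90^\circ$, then consensus holds for all delays along the chain (Theorem \ref{T1}). Without reciprocity the situation is quite different. For $N\geq3$, the observer diverges on an open dense set of delays, however weak the pump (Theorem \ref{T2}). The behavior for typical delays depends on the index $\cI$ in (\ref{index}). If $\cI>1$, almost all delays give divergence. If $\cI<1$, then among delays of comparable size $h\to0$, the failing fraction has exact order $h^2$ for $N\geq3$ and is zero for $N=2$ (Theorem \ref{T3}). Thus, for $N\geq3$ and $\cI<1$, randomly chosen small delays very probably give consensus, and yet an arbitrarily small change in them destroys it.

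The instability mechanism is Krein's collision of modes of opposite signature \cite{YS75}, which has an optical counterpart in doubly resonant parametric oscillators \cite{ENKB91}. The proof of Theorem \ref{T3} excludes resonant parameters as is usual in small divisor problems. It uses a two-eigenvalue estimate in the spirit of Minami \cite{M96} and the Paley--Wiener argument for perturbed bases \cite{Y80}.

\section{Quantum Linear Systems with Delays}
We consider a vector of modes $a=(a_0,\ldots,a_N)^T$, where $a_k=q_k+\imath p_k$, which are coupled by mirrors to incident fields $u$ and reflected fields $y$:
\begin{equation}\label{sys}
\dot a=-\imath\Omega a+Ea^\#-\tfrac12G^T(u+y),\quad y=u+Ga.
\end{equation}
Here $\Omega$ and $E$ are real symmetric matrices, $G$ is real, and $^\#$ denotes the entrywise adjoint. All reflected fields are returned to the mirrors through lossless delay lines and beamsplitters with real orthogonal matrices. Since the equations are linear, it suffices to study complex valued solutions.

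The state $\psi$ consists of $a$ and the fields stored in the lines. It lies in a Hilbert space $\mathfrak h=\cbb^{N+1}\oplus L^2$, where the lines are parameterized by travel time. The lines gain $\|y\|^2-\|u\|^2$ per unit time, and hence
\begin{equation}\label{balance}
\tfrac{d}{dt}\|\psi\|^2=2\re(a^\dagger Ea^\#).
\end{equation}
The equations can be solved forwards and backwards by the method of steps. Thus, for $\Omega=E=0$ they define a unitary group $e^{-\imath Kt}$. States in the domain of $K$ have $H^1$ fields, and so $K$ has compact resolvent.

In the general case, we treat $\psi^\#$ as an independent variable $\psi'$ with cavity part $b$. Then $\Psi=(\psi,\psi')\in\mathfrak h\otimes\cbb^2$ satisfies $\imath\dot\Psi=\cA\Psi$, where
\[
\cA=(K\oplus K)+V,\quad
V=\begin{bmatrix}\Omega&\imath E\\ \imath E&-\Omega\end{bmatrix},
\]
and $V$ acts on $(a,b)$. The operator $\cA$ also has compact resolvent.

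\begin{remark}\label{R1}
The spectrum of $\cA$ is symmetric about both axes. Indeed, $\cA$ is similar to its adjoint via $\diag(I,-I)$. Also, exchanging and conjugating $\psi$ and $\psi'$ maps solutions to solutions.
\end{remark}

\section{Distributed Coherent Quantum Observers with Delays}
Throughout the paper $N\geq2$. The plant is $a_0$ and the observer elements are $a_1,\ldots,a_N$. For $k=1,\ldots,N$, link $k$ joins a mirror of mode $k-1$ to a mirror of mode $k$. The corresponding rows of $G$ are given by
\[
G_ka=(\ell_ka_{k-1},\;r_ka_k)^T,\quad \ell_k,r_k>0.
\]
The fields $u_k=(u_{k1},u_{k2})^T$ and $y_k=(y_{k1},y_{k2})^T$ are related by
\begin{align}
u_{k1}(t)&=\cos\theta_k\,y_{k1}(t-\tau_k)+\sin\theta_k\,y_{k2}(t-\tau_k-\delta_k),\nonumber\\
u_{k2}(t)&=\cos\theta_k\,y_{k2}(t-\tau_k)-\sin\theta_k\,y_{k1}(t-\tau_k+\delta_k).\label{link}
\end{align}
Link 1 is the beamsplitter loop, with $\theta_1=\theta\in(0,\pi)$ and $\delta_1=\delta$. Its plant arm has outward and return times $(\tau_1-\delta)/2$ and $(\tau_1+\delta)/2$, and these times are exchanged in the other arm. We call the loop \emph{reciprocal} if $\delta=0$. For $k\geq2$ we have $\theta_k=\pi/2$ and $\delta_k=0$, which gives the interconnection of \cite{PH17} with a delay $\tau_k$. The carrier phases are held at their design values. The delays range over
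\[
\cD=\{(\tau,\delta)\in(0,\infty)^N\times\rbb:\ |\delta|<\tau_1\}.
\]

Let $e_k$ denote the standard basis vectors, and let $g_k=\frac12\ell_kr_k\cot(\theta_k/2)$ and $g_{N+1}=0$. After a choice of mode phases, the design conditions of \cite{PH17,PH15} are
\begin{gather}
E=\epsilon(e_0e_1^T+e_1e_0^T),\quad\epsilon=g_1,\nonumber\\
\Omega=\diag(0,\Omega_1,\ldots,\Omega_N),\label{design}\\
\Omega_1=\mu+g_2,\quad \Omega_k=g_k+g_{k+1}\ \ (k\geq2),\nonumber
\end{gather}
where $\mu>0$. Up to a common factor, the outputs are
\begin{equation}\label{outputs}
z_p=q_0,\quad z_{ok}=\frac{\mu}{2\epsilon}\re\tilde a_k,\quad \tilde a_k=\imath^ka_k.
\end{equation}
In the notation of \cite{PH17}, $\mu=2\mu_1$, $\epsilon=\mu_1\|\alpha\|^2$, $\Omega_k=2\omega_k$, and $g_k=2\mu_k$ for $k\geq2$.

Without delays, the fields can be eliminated to give
\begin{equation}\label{free}
\dot a_0=-2\imath\epsilon p_1,\quad
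\dot{\tilde a}=-\imath(L\tilde a-2\epsilon q_0e_1),
\end{equation}
where $\tilde a=(\tilde a_1,\ldots,\tilde a_N)^T$. The symmetric tridiagonal matrix $L$ has diagonal entries $\Omega_1,\ldots,\Omega_N$ and off-diagonal entries $-g_2,\ldots,-g_N$. It is positive definite \cite[Lemma 1]{PH17}, its eigenvalues are simple, and $L(1,\ldots,1)^T=\mu e_1$.

\begin{definition}
The observer (\ref{sys}), (\ref{link})--(\ref{outputs}) \emph{achieves consensus} if
\[
\cE(T)=\max_k\sup_{\|\Psi(0)\|\leq1}\left|\frac1T\int_0^T(z_p-z_{ok})\,dt\right|
\]
tends to zero as $T\to\infty$. It \emph{diverges} if $\cA$ has an eigenvector, with eigenvalue in the open upper half plane, on which some error $z_p-z_{ok}$ is non-zero.
\end{definition}

Up to a constant factor, $\cE(T)$ is the largest root mean square time averaged error for the vacuum initial state. If the observer diverges, then $\cE(T)$ grows exponentially.

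\begin{lemma}\label{L1}
The kernel of $\cA$ is one dimensional, and all errors $z_p-z_{ok}$ vanish on $\ker\cA^2$. If there is a constant $C$ such that all solutions satisfy
\begin{equation}\label{bounded}
\mathrm{dist}(\Psi(t),\ker\cA)\leq C\|\Psi(0)\|\quad\forall t\geq0,
\end{equation}
then $\cE(T)=O(1/T)$.
\end{lemma}

\begin{proof}
Constant solutions are unaffected by the delays. By (\ref{free}), they satisfy $p_1=0$ and $\tilde a_k=2\epsilon q_0/\mu$. Since $\re\tilde a_1=-p_1$, only $p_0$ and the imaginary parts of the fields in link 1 can be non-zero, and $p_0$ determines these fields.

Elements of $\ker\cA^2$ correspond to solutions which are affine in $t$. The slope of such a solution is a constant solution, and so only the variables just listed can vary. They do not enter the equations for $\im\tilde a$, since $\im\tilde a_1=q_1$. Hence, these equations are as in (\ref{free}), and $L\re\tilde a=2\epsilon q_0e_1$. That is, $z_{ok}=z_p$ for all $k$.

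Now let $\Pi$ be the spectral projection of $\cA$ at zero. By (\ref{bounded}), its range is $\ker\cA^2$ and $\Psi_1=(I-\Pi)\Psi$ is uniformly bounded. The errors depend only on $\Psi_1$. Also, $\cA$ is invertible on the range of $I-\Pi$, and $\int_0^T\Psi_1dt=\imath\cA^{-1}(\Psi_1(T)-\Psi_1(0))$. The lemma follows.
\end{proof}

\section{Implementation with a Reciprocal Loop}
In this section we assume that
\begin{equation}\label{recip}
\delta=0,\ \text{ and either }\ \theta\geq\tfrac\pi2\ \text{ or }\ \ell_1^2\tau_1\leq2(1-\cos\theta).
\end{equation}
The pump changes $\|\psi\|^2$, but we will recover a conserved quantity by squeezing each mode of the beamsplitter loop by a suitable amount.

Consider the plant and link 1 with $a_1$ held at zero. This system is unitary, and so it has an orthonormal basis of modes $\chi_j$ with real frequencies $\nu_j$. Let $m_j$ be the plant amplitude of $\chi_j$, and let $n_j$ be its value of $r_1u_{12}=r_1y_{12}$. With $S$ the beamsplitter matrix in (\ref{link}), we have
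\[
(I-e^{\imath\nu_j\tau_1}S)y_1=(\ell_1m_j,0)^T,\quad
2\imath\nu_jm_j=\ell_1(u_{11}+y_{11}).
\]
The left and right eigenvectors of $S$ have no zero entries. If $m_j=0$, then $y_1$ would be an eigenvector with $y_{11}=0$. Hence, the frequencies are simple and we may take $m_j>0$. The first equation then requires $I-e^{\imath\nu_j\tau_1}S$ to be invertible. Solving these equations gives $\epsilon m_j=-\rho_jn_j$, where
\[
\rho_j=\frac{\cos\nu_j\tau_1-\cos\theta}{1-\cos\theta}\neq0,\quad
\nu_j\rho_j=-\frac{\ell_1^2\sin\nu_j\tau_1}{2(1-\cos\theta)}.
\]

There is a real mode $\chi_0$ with $\nu_0=0$ and $\rho_0=1$, and $\imath\chi_0$ is the constant solution of Lemma \ref{L1}. For $j\neq0$, we have $\sin\nu_j\tau_1\neq0$. Therefore $|\rho_j|<1$, by the first formula if $\theta\geq\pi/2$ and by the second if $\ell_1^2\tau_1\leq2(1-\cos\theta)$. Since $\rho_j\to0$, it follows that
\begin{equation}\label{rho}
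\sup_{j\neq0}|\rho_j|<1.
\end{equation}

Now let $\psi$ be a solution of the full system, and define $Q_j=\langle\chi_j,\re\psi\rangle$ and $P_j=\langle\chi_j,\im\psi\rangle$. On differentiating these, the boundary terms cancel except at the mirror of $a_1$. This mirror contributes $n_jq_1$ and $n_jp_1$ respectively, and the pump contributes $\epsilon m_jq_1$ and $-\epsilon m_jp_1$. Thus,
\begin{align}
\dot Q_j&=-\imath\nu_jQ_j+n_j(1-\rho_j)q_1,\nonumber\\
\dot P_j&=-\imath\nu_jP_j+n_j(1+\rho_j)p_1.\label{QP}
\end{align}
In particular, $Q_0$ is constant. Let $\psi_o$ consist of $a_1,\ldots,a_N$ and the fields in links $2,\ldots,N$, and define
\[
\cN=\|\psi_o\|^2+\sum_{j\neq0}\left(\frac{1+\rho_j}{1-\rho_j}|Q_j|^2+\frac{1-\rho_j}{1+\rho_j}|P_j|^2\right).
\]
It follows from (\ref{QP}) that
\[
\tfrac{d}{dt}(\cN-\|\psi\|^2)=4\epsilon p_1\sum_jm_j\re P_j-4\epsilon q_1\sum_{j\neq0}m_j\re Q_j.
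\]
These series converge locally uniformly in $t$ because $\sum m_j^2=1$. We have $q_0=\sum m_j\re Q_j$ and $p_0=\sum m_j\re P_j$, and the right side of (\ref{balance}) is $4\epsilon(q_0q_1-p_0p_1)$. Hence,
\[
\dot\cN=4\epsilon m_0Q_0q_1.
\]
Together with (\ref{rho}), this proves (\ref{bounded}) for solutions with $Q_0=0$.

To remove this restriction, note that the range of $\cA$ has codimension one by Lemma \ref{L1}. Since $Q_0$ is conserved, this range is the hyperplane $Q_0=0$. Therefore, there is an affine solution with slope $\imath\chi_0$. For this solution, $p_1\neq0$ by (\ref{QP}), and so $q_0\neq0$ by Lemma \ref{L1}. Also, each $Q_j$ with $j\neq0$ is constant, and hence imaginary by (\ref{QP}). Thus $m_0Q_0=q_0\neq0$. Subtracting a multiple of this solution gives (\ref{bounded}) in general, and we obtain our first theorem.

\begin{theorem}\label{T1}
Suppose that (\ref{recip}) holds. Then for all $\tau_2,\ldots,\tau_N>0$, the observer (\ref{sys}), (\ref{link})--(\ref{outputs}) achieves consensus with $\cE(T)=O(1/T)$.
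\end{theorem}

\section{Divergence for a Dense Set of Delays}
We now allow any $\delta$ and consider solutions proportional to $e^{-\imath\omega t}$. Let $\Lambda=\diag(e^{\imath\omega\delta},-\imath,\ldots,(-\imath)^N)$ and
\begin{gather*}
\varphi_{k\pm}=\omega\tau_k\mp\theta_k,\quad
w_{k\pm}=(\ell_ke_{k-1}\pm r_ke_k)/\sqrt2,\\
f_{k\pm}=(-\imath)^{k-1}(e^{\imath\omega\delta_k},\mp\imath)^T/\sqrt2.
\end{gather*}
Equation (\ref{link}) maps $y_k=f_{k\pm}$ to $u_k=e^{\imath\varphi_{k\pm}}f_{k\pm}$. Also, $G_k^Tf_{k\pm}=\Lambda w_{k\pm}$ and $G_k\Lambda=\sum_\pm f_{k\pm}w_{k\pm}^T$. We use Greek subscripts for the $2N$ indices $k\pm$. Let $W$ have columns $w_\alpha$, and let $\Gamma=W^TW$ and
\[
s_\alpha=2\sin\tfrac{\varphi_\alpha}2,\quad D_s=\diag(s_\alpha),\quad D_c=\diag(\cos\tfrac{\varphi_\alpha}2).
\]

We substitute $a=\Lambda\hat a$ and $y_k=\imath\sum_\pm e^{-\imath\varphi_{k\pm}/2}\eta_{k\pm}f_{k\pm}$, and define $\hat b$ and $\eta'$ from $\psi'$ in the same way. Then $\cA\Psi=\omega\Psi$ becomes
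\begin{equation}\label{eig}
(\omega-\hat V)\begin{bmatrix}\hat a\\ \hat b\end{bmatrix}
=\begin{bmatrix}WD_c\eta\\ WD_c\eta'\end{bmatrix},\quad
\begin{bmatrix}D_s\eta\\ D_s\eta'\end{bmatrix}
=\begin{bmatrix}W^T\hat a\\ W^T\hat b\end{bmatrix},
\end{equation}
where
\[
\hat V=\begin{bmatrix}\Omega&F\\F&-\Omega\end{bmatrix},\quad
F=\epsilon(e^{-\imath\omega\delta}e_0e_1^T-e^{\imath\omega\delta}e_1e_0^T).
\]
Reducing $\varphi_\alpha$ modulo $2\pi$ can only change the signs of $\eta_\alpha$ and $\eta'_\alpha$, and we do this freely. The outputs are
\begin{equation}\label{hatout}
z_p=\tfrac12e^{\imath\omega\delta}(\hat a_0+\hat b_0),\quad
z_{ok}=\tfrac{\mu}{4\epsilon}(\hat a_k+(-1)^k\hat b_k).
\end{equation}

Let $M(\omega)=D_s-\omega^{-1}\Gamma D_c$. For bounded delays, bounded $\im\omega$ and large $|\omega|$, we can eliminate $\hat a$ and $\hat b$. Then (\ref{eig}) states that $(\eta,\eta')$ is a null vector of an analytic matrix
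\begin{equation}\label{expand}
M\oplus M-\omega^{-2}(W\oplus W)^T\hat V(WD_c\oplus WD_c)+O(\omega^{-3}).
\end{equation}
Similarly, the eigenvectors of $K$ with eigenvalue $\lambda\neq0$ are given by
\begin{equation}\label{passive}
M(\lambda)\eta=0,\quad \hat a=\lambda^{-1}WD_c\eta.
\end{equation}

The next lemma shows that the observer diverges when links 1 and 3 are suitably close to resonance at the same frequency.

\begin{lemma}\label{L2}
Let $N\geq3$ and $\sigma\in(0,\infty)^N$. There exist a neighborhood $\mathcal U$ of $\sigma$, a non-empty bounded open set $\mathcal X\subset\rbb^{N+1}$ and a number $\lambda_0$ with the following property. Suppose that $0<h\leq1$, $(\tau,\delta)\in\cD$, $\tau/h\in\mathcal U$, $\lambda\geq\max(\lambda_0,1/h)$ and $x\in\mathcal X$ satisfy, modulo $2\pi$,
\begin{gather}
\lambda\delta=x_0,\qquad \lambda\tau_k=x_k\quad(k\neq1,3),\nonumber\\
\lambda\tau_k=\theta_k+\|w_{k+}\|^2/\lambda+x_k/\lambda^2\quad(k=1,3).\label{phases}
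\end{gather}
Then the observer diverges.
\end{lemma}

\begin{proof}
It suffices to find $\bar x$ such that divergence eventually holds along every sequence of such data with $\lambda\to\infty$, $\tau/h\to\sigma$ and $x\to\bar x$. We take $\bar x_k=0$ for $k\neq0,1,3$.

Let $\omega=\lambda+\zeta/(h\lambda^2)$ with $\zeta$ bounded, so that $\omega^{-1}=\lambda^{-1}+O(\lambda^{-3})$. For $\alpha\neq1+,3+$, the number $s_\alpha$ has a non-zero limit. We eliminate these indices from (\ref{expand}). The terms of order $\lambda^{-1}$ in the Schur complement cancel, by (\ref{phases}) and $w_{1+}^Tw_{3+}=0$. After multiplication by $\lambda^2$, the Schur complement converges locally uniformly in $\zeta$ to
\begin{equation}\label{limit}
\begin{bmatrix}
A_1-d_1&-B_{13}&\imath f&0\\
-B_{13}&A_3-d_3&0&0\\
\imath f&0&A_1+d_1&-B_{13}\\
0&0&-B_{13}&A_3+d_3
\end{bmatrix}.
\end{equation}
Here $A_k=\sigma_k\zeta+\bar x_k-B_{kk}$, $f=\epsilon\ell_1r_1\sin\bar x_0$, and
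\begin{gather*}
d_1=\tfrac12r_1^2\Omega_1,\quad d_3=\tfrac12(\ell_3^2\Omega_2+r_3^2\Omega_3),\\
B_{jk}=\lim\sum_{\alpha\neq1+,3+}\tfrac12\cot(\varphi_\alpha/2)\,\Gamma_{j+,\alpha}\Gamma_{\alpha,k+}.
\end{gather*}
Only link 2 contributes to $B_{13}$, and $B_{13}=-r_1\ell_3g_2/2$. The tuning (\ref{design}) gives $\Omega_1\Omega_2>g_2^2$. Hence $B_{13}^2=(1-m^2)d_1d_3$ for some $m\in(0,1)$.

We choose $\bar x_1$ and $\bar x_3$ so that $A_1=\sigma_1\zeta-md_1$ and $A_3=\sigma_3\zeta+md_3$. The determinant of (\ref{limit}) is $\Delta_+\Delta_-+f^2(A_3^2-d_3^2)$, where
\[
\Delta_\pm(\zeta)=(A_1\mp d_1)(A_3\mp d_3)-B_{13}^2.
\]
We have $\Delta_\pm(0)=0$ and $\Delta_+'(0)<0<\Delta_-'(0)$. If $\zeta=f\xi$ and $f\to0$, then the determinant divided by $f^2$ tends to
\[
\Delta_+'(0)\Delta_-'(0)\xi^2-(1-m^2)d_3^2,
\]
whose roots are non-zero and imaginary. Thus, we can fix a small $\bar x_0>0$ so that (\ref{limit}) is singular at a point $\zeta$ with $\im\zeta>0$. By Hurwitz's theorem, $\cA$ eventually has a corresponding eigenvalue in the upper half plane.

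Suppose that all errors vanish on its eigenvector along a subsequence. Normalizing and passing to a limit, we obtain a non-zero null vector $(\eta_1,\eta_3,\eta_1',\eta_3')$ of (\ref{limit}), with $\lambda\hat a\to\eta_1w_{1+}+\eta_3w_{3+}$ and similarly for $\lambda\hat b$. By (\ref{hatout}), the three numbers
\[
r_1(\eta_1-\eta_1'),\quad\ell_3(\eta_3+\eta_3'),\quad r_3(\eta_3-\eta_3')
\]
have a common value $z$. Subtracting the fourth row of (\ref{limit}) from the second gives $z(A_3/r_3-d_3/\ell_3-B_{13}/r_1)=0$. Since $A_3$ is not real, $z=0$. Then $z_p=z_{o1}$ gives $\eta_1+\eta_1'=0$. Hence the null vector is zero, which is a contradiction.
\end{proof}

Given any point of $\cD$, we apply this lemma with $h=1$ and $\sigma=\tau$. For fixed $\lambda$, the conditions (\ref{phases}) with $x\in\mathcal X$ define an open set of delays. This set can be reached by changing each delay by at most $2\pi/\lambda$. Letting $\lambda\to\infty$, we see that the observer diverges on an open dense set.

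We can also bound the size of this set from below. A \emph{box} is a product $\cB\subset\cD$ of compact intervals of positive length. Thus, $h\cB$ consists of delays of comparable size $h$. Choose $\sigma$ from an interior point of $\cB$, and a smaller box $\cB'\subset\cB$ on which $\tau\in\mathcal U$. Fix $J\geq1$ so that every side of $J\cB'$ is longer than $2\pi$, and let $h$ be small.

For each $\lambda\in[J/h,2J/h]$, condition (\ref{phases}) holds on a fraction at least $ch^4$ of $h\cB'$. For fixed delays, the function $\lambda\tau_1-\|w_{1+}\|^2/\lambda$ is bounded on this interval and has derivative at least $ch$. Hence, (\ref{phases}) holds for a set of $\lambda$ of length at most $Ch$. By Fubini's theorem, the divergent fraction of $h\cB'$ is at least $(J/h)ch^4/(Ch)$. This proves the following result.

\begin{theorem}\label{T2}
Let $N\geq3$. Then the observer (\ref{sys}), (\ref{link})--(\ref{outputs}) diverges on an open dense subset of $\cD$. For each box $\cB$, there exists $c>0$ such that for all sufficiently small $h$, it diverges on a subset of $h\cB$ of relative measure at least $ch^2$.
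\end{theorem}

\begin{remark}
The density statement uses loop modes of arbitrarily high frequency. It therefore depends on the lossless, frequency independent component models of \cite{PH17}. The bound $ch^2$ uses only a bounded number of modes in each loop, and the corresponding growth rates are of order $h$.
\end{remark}

\section{Consensus for Typical Delays}
We define
\begin{equation}\label{index}
\cI=\frac{\epsilon\ell_1}{r_1\Omega_1}\left(1+\sqrt{1+\frac{\ell_2^2\Omega_1}{r_2^2\Omega_2}}\right).
\end{equation}
For example, if $N\geq3$, $\ell_k=r_k$ and $\mu=g_2=g_3=2\epsilon$, then $\cI=(1+\sqrt2)/4$. Vectors $v$ in the real span of $w_{1+}$ and $w_{2+}$ satisfy $v_0=(\ell_1/r_1)(v_1-\ell_2v_2/r_2)$. Maximizing over $v_1$ and $v_2$ shows that, over the non-zero vectors in this span,
\begin{equation}\label{var}
\cI=\max\frac{2\epsilon|v_0v_1|}{v^T\Omega v}.
\end{equation}

We now fix a box $\cB$ and consider delays in $h\cB$, where $h\leq1$. The positive constants $c$ and $C$ depend only on $\cB$ and the design parameters. We choose $c_0>0$ so that $D_s^{-1}$ is uniformly bounded for complex $|\omega|\leq c_0/h$. A real frequency is called \emph{high} if its modulus is at least $c_0/h$. For real $\omega$, we have
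\begin{equation}\label{partner}
|s_{k+}|+|s_{k-}|\geq2\sin\theta_k>0.
\end{equation}

Let $\psi_j$ be an orthonormal eigenbasis of $K$, with eigenvalues $\lambda_j$ and cavity parts $\Lambda v^j$. For an eigenvector (\ref{passive}), the squared norm of the fields lies between $ch\|\eta\|^2$ and $Ch\|\eta\|^2$. Hence,
\begin{equation}\label{weights}
\|v^j\|^2\leq C/(h\lambda_j^2),\quad \textstyle\sum_j\|v^j\|^2=N+1.
\end{equation}
If $\lambda_j\neq0$ is simple, then we take $\eta$ and $v^j$ to be real. Here $v^j\neq0$. Otherwise $D_s\eta=0$, so $\eta$ has at most one non-zero entry in each link, whereas the corresponding columns of $WD_c$ are independent.

Each interval of length $1/h$ contains at most $C$ eigenvalues of $K$. Indeed, this is clear when $G=0$, since the non-zero eigenvalues are then given by $\varphi_\alpha\in2\pi\mathbb Z$. The two operators agree on the states with $a=0$ and $u=y=0$, which have codimension at most $3N+1$ in each domain. Hence, their eigenvalue counts differ by at most $3N+1$.

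We first determine how $V$ splits an isolated high eigenvalue.

\begin{lemma}\label{L3}
Let $\lambda=\lambda_j$ be high, simple, and at distance at least $R/(h\lambda^2)$ from the other eigenvalues of $K$. Write $v=v^j$, $\kappa=1/R+1/|\lambda|$ and
\[
\zeta_0^2=\frac{(v^T\Omega v)^2-(2\epsilon v_0v_1\sin\lambda\delta)^2}{\|v\|^4}.
\]
Suppose that $|\zeta_0|\geq c_1>0$ and that $\kappa$ is sufficiently small in terms of $c_1$. Then $\cA$ has eigenvalues $\lambda+\|v\|^2(\pm\zeta_0+O(\kappa))$, which are real if $\zeta_0$ is real. Their eigenvectors $\Psi_{j\pm}$ have the following properties, where the constants may depend on $c_1$.

(a) The components along $\psi_j$ are $\psi_j\otimes\gamma_{j\pm}$, where the unit vectors $\gamma_{j\pm}\in\cbb^2$ satisfy $|\det[\gamma_{j+}\ \gamma_{j-}]|\geq c$.

(b) The cavity parts are $\Lambda v\otimes\gamma_{j\pm}+O(\kappa\|v\|)$.

(c) For $i\neq j$, the components along $\psi_i$ have norm at most $CX_{ij}$, where $X_{ij}=\|v^i\|\|v^j\|/|\lambda_i-\lambda_j|$.
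\end{lemma}

\begin{proof}
Let $\omega=\lambda+\|v\|^2\zeta$ with $|\zeta|\leq2\|V\|$. For large $R$, we have $|\omega-\lambda_i|\geq|\lambda-\lambda_i|/2$ for $i\neq j$. Let $Z(\omega)$ be the cavity block of the resolvent of $K\oplus K$ with the $j$th term omitted. Then
\[
\|Z\|\leq2\sum_{i\neq j}\frac{\|v^i\|^2}{|\lambda_i-\lambda|}\leq C\kappa.
\]
Indeed, by (\ref{weights}) the terms with $|\lambda_i-\lambda|\geq|\lambda|/2$ contribute at most $C/|\lambda|$. There are at most $Ch|\lambda|$ other terms, each with $\|v^i\|^2\leq C/(h\lambda^2)$. Those at distance at least $1/h$ contribute at most $C/|\lambda|$, and the boundedly many remaining terms contribute at most $C/R$.

Let $Y\gamma=\Lambda v\otimes\gamma$. Solving the eigenvalue equation on the complement of $\psi_j\otimes\cbb^2$, we find that an eigenvector with component $\psi_j\otimes\gamma$ has cavity part $(I-ZV)^{-1}Y\gamma$. This gives (b) and (c). The remaining equation is $(\omega-\lambda)\gamma=Y^\dagger V(I-ZV)^{-1}Y\gamma$. That is,
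\[
\zeta\gamma=(H+O(\kappa))\gamma,\quad
H=\frac1{\|v\|^2}\begin{bmatrix}v^T\Omega v&v^TFv\\v^TFv&-v^T\Omega v\end{bmatrix},
\]
where $v^TFv=-2\imath\epsilon v_0v_1\sin\lambda\delta$ and the error is analytic in $\zeta$.

The matrix $H$ is bounded and has eigenvalues $\pm\zeta_0$. By Rouch\'e's theorem, each disc $|\zeta\mp\zeta_0|<c_1/2$ contains exactly one solution, which is within $O(\kappa)$ of its center. The corresponding $\gamma$ is within $O(\kappa)$ of an eigenvector of $H$, which gives (a). If $\zeta_0$ is real, then uniqueness and Remark \ref{R1} show that the solutions are real.
\end{proof}

Next, we show that for most delays all high eigenvalues are isolated, and the first three links are never resonant together.

\begin{lemma}\label{L4}
Fix $R\geq1$. For all sufficiently small $h$, the following hold outside a subset of $h\cB$ of relative measure at most $CR^2h^2$. If $N=2$, this subset is empty.

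(a) Every high eigenvalue $\lambda$ of $K$ is simple and at distance at least $R/(h\lambda^2)$ from the others.

(b) If $N\geq3$, there is no high frequency $\lambda$ such that $\min_\pm|s_{k\pm}(\lambda)|\leq R/|\lambda|$ for each of $k=1,2,3$.
\end{lemma}

\begin{proof}
Suppose that (a) fails for a pair $\lambda,\tilde\lambda$. Let $\eta,\tilde\eta$ be corresponding real unit vectors in (\ref{passive}), chosen to be orthogonal if $\lambda=\tilde\lambda$. If $\lambda\neq\tilde\lambda$, then the two eigenvectors are orthogonal and have norm at least $c\sqrt h$. Their sum and difference have norm at most $C\sqrt h(\|\eta\pm\tilde\eta\|+h|\lambda-\tilde\lambda|)$. Hence $\|\eta\pm\tilde\eta\|\geq c$ in either case.

Since $\|dM/d\omega\|\leq Ch$ near $\lambda$, there is a constant $C_1$ such that
\begin{equation}\label{double}
\|M(\omega)\eta\|\leq C_1R\omega^{-2}\|\eta\|\ \text{ on some real plane}
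\end{equation}
for all real $\omega$ within $R/(h\lambda^2)$ of $\lambda$. We will bound the measure of the delays which satisfy (\ref{double}) at a fixed high $\omega$.

Choose indices $\alpha,\beta$ giving a largest $2\times2$ minor of a basis of the plane. By Cramer's rule, the plane contains vectors $\eta^\alpha,\eta^\beta$ whose entries are bounded by one and whose $(\alpha,\beta)$ entries are $(1,0)$ and $(0,1)$. For both vectors, $\|D_s\eta\|\leq C/|\omega|$. Hence, $s_\alpha$ and $s_\beta$ are $O(1/|\omega|)$. By (\ref{partner}), $\alpha$ and $\beta$ belong to different links $k$ and $l$. Also, the entries of both vectors at the other two indices of these links are $O(1/|\omega|)$.

If $N=2$, it follows that the $\beta$ entry of $M\eta^\alpha$ has modulus $r_1\ell_2/(2|\omega|)+O(\omega^{-2})$. This contradicts (\ref{double}) for small $h$, as required.

For general $N$, consider two delay vectors which differ only in $\tau_k$ and $\tau_l$, and which both satisfy (\ref{double}) with the same $\alpha,\beta$. We mark quantities for the second with a tilde. The symmetry of $\Gamma$ gives
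\[
(\tilde D_c\tilde\eta)^TM\eta-(D_c\eta)^T\tilde M\tilde\eta
=\sum_\nu2\sin\frac{\varphi_\nu-\tilde\varphi_\nu}2\,\eta_\nu\tilde\eta_\nu.
\]
Applying this to $\eta^\alpha$ and $\tilde\eta^\alpha$, we obtain $|\sin(\omega(\tau_k-\tilde\tau_k)/2)|\leq CR\omega^{-2}$. The same holds for link $l$. Now $h|\omega|\geq c_0$, and there are finitely many pairs $\alpha,\beta$. Therefore, (\ref{double}) holds on a set of relative measure at most $CR^2\omega^{-4}$.

If (a) fails, then the integral of $h\omega^2/R$ over the high $\omega$ satisfying (\ref{double}) is at least one. By Fubini's theorem, this occurs with relative measure at most
\[
\int_{|\omega|\geq c_0/h}\frac{CR^2}{\omega^4}\,\frac{h\omega^2}R\,d\omega\leq CRh^2.
\]

If (b) fails at $\lambda$, then the same three inequalities hold with bound $CR/|\omega|$ for all $\omega$ within $R/(h|\lambda|)$ of $\lambda$. At a fixed high $\omega$, they hold with relative measure at most $CR^3/|\omega|^3$. Integrating against $h|\omega|/R$ gives the bound $CR^2h^2$.
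\end{proof}

We now assume that $\cI<1$ and verify (\ref{bounded}) for the delays given by Lemma \ref{L4}. We first choose $R$ large and then $h$ small.

Let $\lambda$ be a high eigenvalue of $K$, and take $\|\eta\|=1$ in (\ref{passive}). Since $\|D_s\eta\|\leq C/|\lambda|$, deleting the entries with $|s_\alpha|>R/|\lambda|$ changes $\eta$ by $O(1/R)$. By (\ref{partner}), at most one entry remains in each link. Hence,
\[
\lambda\hat a=\bar v+O(1/R),\quad\bar v=\textstyle\sum_k\xi_kw_{k\pm},\quad c\leq\|\xi\|\leq1,
\]
with one sign for each $k$. The map $\xi\mapsto(\bar v_1,\ldots,\bar v_N)$ is triangular and invertible, and so $\bar v^T\Omega\bar v\geq c$.

By Lemma \ref{L4}(b), one of $\xi_1,\xi_2,\xi_3$ is zero, where $\xi_3=0$ if $N=2$. If $\xi_1=0$, then $\bar v_0=0$. Otherwise, the terms before and after the missing link have disjoint supports, and only the former contribute to $\bar v_0\bar v_1$. The choice of signs does not affect (\ref{var}), since it only changes the signs of $v_0$ and $v_2$. Thus, in every case
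\[
2\epsilon|\bar v_0\bar v_1|\leq\cI\,\bar v^T\Omega\bar v.
\]
For large $R$, it follows that $\zeta_0^2\geq c_1^2>0$, with $c_1$ independent of $R$, $h$ and $\lambda$. Therefore, Lemma \ref{L3} gives two real eigenvalues of $\cA$ for every high eigenvalue of $K$.

Next, consider the disc $|\omega|\leq c_0/h$. Eliminating the fields from (\ref{eig}) shows that the eigenvalues of $\cA$ in this disc, with their multiplicities, are the zeros of the characteristic determinant
\[
\det(\omega-\hat V-\Sigma\oplus\Sigma),\quad\Sigma=WD_cD_s^{-1}W^T.
\]
Since $\hat V$ and $\Sigma$ are bounded, these eigenvalues satisfy $|\omega|\leq C$, and the same holds for $K$. As $h\to0$, the determinant converges locally uniformly to that of (\ref{free}), which is $\omega^2\det(\omega^2-L^2)$.

By Remark \ref{R1}, the $2N$ zeros near the eigenvalues of $\pm L$ are real and simple. One of the other two zeros is at the origin by Lemma \ref{L1}, and hence so is the other by Remark \ref{R1}. Thus, (\ref{bounded}) holds on the range of the spectral projection $\Pi$ of $\cA$ for the circle $|\omega|=c_0/(2h)$. Let $\Pi_0$ be the corresponding projection of $K\oplus K$. The two resolvents differ by $O(h^2)$ on this circle, and so $\|\Pi-\Pi_0\|\leq Ch$.

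It remains to show that these modes describe every solution. For high $\lambda_j$, the entries $X_{ij}$ with $|\lambda_i-\lambda_j|\leq c_0/(2h)$ are at most $C/R$, and there are boundedly many of them in each row and column. By (\ref{weights}), the other entries form a matrix with Hilbert--Schmidt norm at most $Ch$. Hence $\|X\|\leq C(1/R+h)$, where we set $X_{jj}=0$.

By Lemma \ref{L3}(a), the vectors $\psi_j\otimes\gamma_{j\pm}$ form a Riesz basis for the range of $I-\Pi_0$, with bounds independent of $R$ and $h$. Define $U$ to equal $\Pi$ on the range of $\Pi_0$, and to map $\psi_j\otimes\gamma_{j\pm}$ to $\Psi_{j\pm}$. Then Lemma \ref{L3}(c) gives
\[
\|U-I\|\leq C(1/R+h)<1.
\]
Thus, every state decomposes boundedly into an element of the range of $\Pi$ and an expansion in the Riesz sequence $\Psi_{j\pm}$. The latter part remains bounded because its eigenvalues are real. This establishes (\ref{bounded}).

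To treat the case $\cI>1$, we need to know that links 1 and 2 almost always resonate together infinitely often. This follows from a statement of Khintchine type, which we prove by a standard lattice counting argument.

\begin{lemma}\label{L5}
Fix $\alpha_1,\alpha_2\in\rbb$. For almost every $\beta\in\rbb$, every real number is a limit of $n((n+\alpha_1)\beta-m-\alpha_2)$ along a sequence of integer pairs $(n,m)$ with $n\to\infty$.
\end{lemma}

\begin{proof}
Fix bounded intervals $I$ and $B$. Let $F_J(\beta)$ count the pairs with $J\leq n<2J$ for which the given quantity lies in $I$. Summing over $n$ gives $\int_BF_J\,d\beta\to|B||I|\log2$ as $J\to\infty$.

These pairs give points of a translate of the unimodular lattice $\{(k/J,J(k\beta-l)):k,l\in\mathbb Z\}$ in a disc depending only on $I$. Let $d\geq1/J$ be the length of a shortest non-zero lattice vector. Counting along the lattice lines parallel to this vector gives $F_J\leq C_I/d$. For $\rho<1$, the set of $\beta\in B$ with $d\leq\rho$ has measure at most
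\[
\sum_{1\leq k\leq\rho J}(k|B|+3)\frac{2\rho}{kJ}\leq2\rho^2|B|+\frac{6\rho(1+\log J)}J.
\]
Summing over dyadic ranges of $d$, we see that this set contributes at most $8C_I\rho|B|+o(1)$ to the integral.

Now fix $\rho$ small in terms of $I$. Since $F_J\leq C_I/\rho$ elsewhere, we have $F_J\geq1$ on a subset of $B$ of measure at least $c_I|B|$ for all large $J$. Hence, the set of $\beta$ with $F_J\geq1$ for infinitely many $J$ has relative measure at least $c_I>0$ in every interval. By Lebesgue's density theorem, it has full measure. Intersecting over the intervals $I$ with rational endpoints proves the lemma.
\end{proof}

Suppose that $\cI>1$. By (\ref{var}), there are non-zero real numbers $\xi_1,\xi_2$ such that $v=\xi_1w_{1+}+\xi_2w_{2+}$ satisfies $2\epsilon|v_0v_1|>v^T\Omega v$. Let $\Gamma_0$ be the Gram matrix of $w_{1+}$ and $w_{2+}$, and let $x_k=(\Gamma_0\xi)_k/\xi_k$.

At the frequencies $\omega_n=(2\pi n+\theta)/\tau_1$, we have $\varphi_{1+}=0$ modulo $2\pi$. We apply Lemma \ref{L5} with $\beta=\tau_2/\tau_1$, $\alpha_1=\theta/(2\pi)$ and $\alpha_2=1/4$. For almost every $(\tau_1,\tau_2)$, this gives a subsequence on which the reduced phase satisfies
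\[
\omega_n\varphi_{2+}(\omega_n)\to x_2-x_1\tau_2/\tau_1.
\]
Weyl's theorem states that if a real sequence has its terms uniformly separated, then almost every multiple of it is equidistributed modulo $2\pi$; see \cite[Ch.~1, Sec.~4]{KN74}. We apply this to each non-zero integer combination of $\tau_3,\ldots,\tau_N,\delta$. For almost all of these delays, we obtain a further subsequence on which
\[
\omega_n(\tau_3,\ldots,\tau_N,\delta)\to(0,\ldots,0,\pi/2)\pmod{2\pi}.
\]

Now let $\omega=\omega_n+(x_1/\tau_1+\zeta)/\omega_n$. The Schur complement of $M(\omega)$ on the indices $1+,2+$, multiplied by $\omega_n$, converges to
\[
\diag(x_1+\tau_1\zeta,\;x_2+\tau_2\zeta)-\Gamma_0.
\]
At $\zeta=0$ this matrix has null vector $\xi$, and its determinant has derivative $\frac12r_1\ell_2(\tau_1\xi_1/\xi_2+\tau_2\xi_2/\xi_1)\neq0$. By Hurwitz's theorem, $K$ has a simple eigenvalue $\omega_n+O(1/\omega_n)$ at distance at least $c/\omega_n$ from the others. The direction of its vector $\hat a$ tends to that of $v$.

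We apply Lemma \ref{L3} with $h=1$, a box containing the given delays, and $R$ proportional to $\omega_n$. Since $\zeta_0^2$ has a negative limit, $\cA$ has an eigenvalue in the upper half plane for large $n$. If all errors vanished on infinitely many of these eigenvectors, then Lemma \ref{L3}(b) and (\ref{hatout}) would give a unit vector $\gamma\in\cbb^2$ with
\[
\tfrac{2\imath\epsilon}{\mu}v_0(\gamma_1+\gamma_2)=v_1(\gamma_1-\gamma_2)=v_2(\gamma_1+\gamma_2).
\]
This is impossible because $v$ is real and $v_0v_1\neq0$. Hence, the observer diverges. Combining the two cases with Lemma \ref{L1} and Theorem \ref{T2}, we arrive at the main result.

\begin{theorem}\label{T3}
Consider the observer (\ref{sys}), (\ref{link})--(\ref{outputs}) with $N\geq2$, and let $\cI$ be given by (\ref{index}).

(i) Suppose that $\cI<1$, and let $\cB$ be a box. There exist $C,h_0>0$ such that for $0<h\leq h_0$, the observer achieves consensus, with $\cE(T)=O(1/T)$, at every point of $h\cB$ outside a set of relative measure at most $Ch^2$. If $N=2$, this exceptional set is empty. If $N\geq3$, the order $h^2$ is exact, and the set of delays giving consensus is nowhere dense in $\cD$.

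(ii) Suppose that $\cI>1$. Then the observer diverges for almost every $(\tau,\delta)\in\cD$.
\end{theorem}

\end{document}
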